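\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\BL}{d_{\mathrm{BL}}}

\title{Quasi-Optimal Measure Transport\\ with Kernel Stein Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Stein discrepancy (KSD) can be used to train a transport map towards a posterior on $\R^d$, and \citet{fisher} proved that the resulting approximations converge weakly as the class of maps grows. Here we determine how the error of the trained map depends on the best error $\delta$ available in the class. For their inverse multi-quadric kernel, the worst-case error is of exact order $1/\log(1/\delta)$, and no fixed kernel can guarantee better than $\delta^{2/d}$. We then construct an explicit multi-scale kernel, whose number of scales is selected by the objective, for which the error is $O(\delta)$. Specifically, for every class of maps and every $q>\max(d,2)$, the $1$-Wasserstein error of the trained map is at most a constant multiple of the best $q$-Wasserstein error in the class.
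\end{abstract}

\section{Introduction}

Posterior approximation by measure transport begins with a reference distribution $Q$ that is easy to sample. A class $\T$ of maps is then searched for one whose push-forward $T_\#Q$ is close to the posterior $P$ on $\R^d$ \citep{marzouk}. \citet{fisher} measured closeness using \emph{kernel Stein discrepancy} (KSD), which needs only the gradient of the log posterior density and allows maps that are not invertible. Their main theorem states that, for the inverse multi-quadric (IMQ) kernel, near-minimisers of KSD over an increasingly rich sequence of classes converge weakly to $P$.

That theorem does not say how much of the accuracy available in $\T$ is realised by training. Let
\begin{equation}\label{eq:delta}
\delta_q(\T):=\inf_{T\in\T}W_q(P,T_\#Q)
\end{equation}
be the smallest $q$-Wasserstein error in the class. One would like the error of the trained map to be at most a constant multiple of $\delta_q(\T)$, a property known in numerical analysis as \emph{quasi-optimality}. The obstacle is that KSD gives little weight to errors at fine spatial scales. Its minimiser may therefore accept a large error at a fine scale in order to remove a small error at a coarse one.

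This paper makes the following contributions, under assumptions on $P$ that are implied by those of \citet{fisher}:
\begin{itemize}
\item We construct an objective from closed-form KSDs whose minimiser $\hat T$ satisfies $W_1(P,\hat T_\#Q)\le C\delta_q(\T)$ for any $q>\max(d,2)$ (Theorem~\ref{thm:main}). The constant depends on neither $Q$ nor $\T$, and optimisation error enters additively.
\item For $2\le q\le\max(d,2)$, which includes the $L^2$ setting of \citet{fisher}, we obtain a polynomial rate, with an exponent that cannot be improved for this objective when $d\ge2$ (Theorems~\ref{thm:main} and~\ref{thm:sharp}).
\item For the original IMQ objective we establish the rate $1/\log(1/\delta)$, with a matching lower bound for every target. We also show that no fixed kernel is quasi-optimal when $d\ge3$ (Theorem~\ref{thm:fixed}).
\item For ReLU networks of width $n$ and depth $l$ we deduce the rate $(n^2l)^{-1/d}$ (Corollary~\ref{cor:relu}).
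\end{itemize}

Convergence control by KSD is surveyed in \citet{book}. \citet{gm} bounded the bounded Lipschitz metric by an explicit function of the IMQ KSD, without a matching lower bound. \citet{barp} established weak convergence control for more general targets than ours, but without rates. The closest work is \citet{kanagawa}, who added a linear term to the kernel in order to control Wasserstein convergence, and proved H\"older bounds for Mat\'ern kernels under a contraction hypothesis on the Langevin diffusion. For $W_2$ their exponent is about $1/(18d)$ in large dimension \citep[see][Theorem 5]{banerjee}. The corresponding exponents for our objective are $1$ for $W_1$ and, up to a logarithm, $1/2$ for $W_2$, in every dimension. Near-linear comparisons with $W_1$ were known for Stein discrepancies that are not of kernel form \citep{gdvm}.

Several of our ingredients are borrowed. The linear term follows \citet{kanagawa}, weighted kernels appear in \citet{huggins} and \citet{barp}, and sums of Gaussian kernels were used to train generative models by \citet{li}. Our choice of spectrum is motivated by comparisons between Wasserstein distances and negative Sobolev norms, which hold for measures with bounded densities or after smoothing \citep{peyre,mroueh,nietert}. Obstructions to H\"older bounds for fixed kernels, including the exponent $2/d$, were found for maximum mean discrepancy by \citet{vayer}.

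\paragraph{Outline:}
Section~\ref{sec:methods} defines the objective, Section~\ref{sec:theory} states the results and Section~\ref{sec:discuss} discusses their limitations. Proofs are given in Appendix~\ref{sec:proofs}.

\section{Methods}\label{sec:methods}

We recall KSD in Section~\ref{sub:ksd} and its use for measure transport in Section~\ref{sub:mt}. The new objective is defined in Section~\ref{sub:multi}.

\paragraph{Notation:}
The Euclidean norm is $|\cdot|$, and we set $\br x:=(1+|x|^2)^{1/2}$ and $d_*:=\max(d,2)$. The probability measures on $\R^d$ with finite second moment form the set $\mathcal P_2$. The bounded Lipschitz metric $\BL(P,\mu)$ is the supremum of $\int h\dd(P-\mu)$ over $1$-Lipschitz $h$ with $|h|\le1$, so that $\BL\le W_1$. The usual Sobolev spaces are denoted $H^r$, and $B(x,r)$ is a Euclidean ball.

\subsection{Kernel Stein Discrepancy}\label{sub:ksd}

Let $P$ have a positive $C^1$ density $p$, with score $s:=\nabla\log p$. The Stein operator acts on vector fields by $\A f:=\nabla\cdot f+s\cdot f$. Given a kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$, let $\|\cdot\|_k$ denote the norm of the product space $\mathcal H_k^d$. The KSD \citep{chw,liu,gm} is
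\[
\D_k(\mu):=\sup_{\|f\|_k\le1}\Big|\int\A f\dd\mu\Big|.
\]
When $\int u_p(x,x)^{1/2}\dd\mu(x)<\infty$, it has the closed form
\begin{equation}\label{eq:closed}
\D_k(\mu)^2=\iint u_p\dd\mu\dd\mu,\qquad
u_p(x,y):=\sum_{i=1}^d(\partial_{x_i}+s_i(x))(\partial_{y_i}+s_i(y))k(x,y).
\end{equation}
We write $\D_{\mathrm{IMQ}}$ for the KSD with kernel $(c_0^2+|x-y|^2/\ell_0^2)^\beta$, where $c_0,\ell_0>0$ and $\beta\in(-1,0)$.

\subsection{Measure Transport with KSD}\label{sub:mt}

Throughout, a \emph{class} is a non-empty set $\T\subseteq L^2(Q;\R^d)$, and a map $T^*$ is \emph{exact} if $T^*_\#Q=P$. Given an objective $\mathcal F$ on $\mathcal P_2$, we call $\hat T\in\T$ an \emph{$\epsilon$-minimiser} of $\mathcal F$ if
\[
\mathcal F(\hat T_\#Q)\le\inf_{T\in\T}\mathcal F(T_\#Q)+\epsilon .
\]
The result to be improved is the following.

\begin{theorem}[\citealp{fisher}, Theorem 2]\label{thm:old}
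Let $Q$ be an atomless probability measure on a complete separable metric space. Let $P\in\mathcal P_2$ have a positive density and a Lipschitz score in $L^2(P)$, and suppose that $P$ is distantly dissipative, meaning that
\[
\liminf_{r\to\infty}\ \inf_{|x-y|=r}-r^{-2}(s(x)-s(y))\cdot(x-y)>0 .
\]
Let $(\T_n)$ be nested classes whose union is $L^2(Q)$-dense in a set that contains an exact map. If $T_n\in\T_n$ is an $\epsilon_n$-minimiser of $\D_{\mathrm{IMQ}}$ and $\epsilon_n\to0$, then $(T_n)_\#Q$ converges weakly to $P$.
\end{theorem}

Since $\delta_q(\T)\le\inf_{T\in\T}\|T-T^*\|_{L^q(Q)}$ for any exact $T^*$, the density hypothesis implies that $\delta_2(\T_n)\to0$.

\subsection{A Multi-Scale Objective}\label{sub:multi}

Set $m:=d+4$. For $J\in\{0,1,2,\dots\}$ define
\begin{gather}
\kappa_J(z):=\sum_{j=0}^J2^{(d-4)j}\exp\big(-4^j|z|^2/2\big),\qquad
w_J(x):=\left(\frac{\br x}{\br{x/(J+1)}}\right)^m,\nonumber\\
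k_J(x,y):=x\cdot y+w_J(x)\,\kappa_J(x-y)\,w_J(y),\label{eq:kernel}
\end{gather}
and write $\D_J:=\D_{k_J}$. The coefficients in $\kappa_J$ are chosen so that its native space resembles $H^2$ down to the length-scale $2^{-J}$. This matches the regularity of the solution to the Stein equation for a Lipschitz test function. The bounded weight $w_J$ removes a logarithmic loss from the tails, and the linear term prevents mass from escaping. Our objective is
\begin{equation}\label{eq:S}
\cS(\mu):=\inf_{J\ge0}\big\{2^{-J}+\D_J(\mu)\big\}.
\end{equation}

Minimising $\cS(T_\#Q)$ amounts to performing KSD measure transport for each $J$ and keeping the run with the smallest value of $2^{-J}+\D_J$. Each run has an objective of the form \eqref{eq:closed}, whose kernel involves $J+1$ Gaussians and does not depend on $P$.

\section{Theoretical Assessment}\label{sec:theory}

Our assumptions are listed in Section~\ref{sub:ass} and the main result is stated in Section~\ref{sub:main}. Fixed kernels are treated in Section~\ref{sub:fixed} and neural networks in Section~\ref{sub:relu}.

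\subsection{Assumptions}\label{sub:ass}

\begin{assumption}[Reference]\label{ass:Q}
The probability measure $Q$ is atomless, on a complete separable metric space.
\end{assumption}

\begin{assumption}[Target]\label{ass:P}
The density $p$ is positive and $C^1$, the score $s$ is Lipschitz, and there are $a,b>0$ such that $x\cdot s(x)\le b-a|x|^2$ for all $x\in\R^d$.
\end{assumption}

Both assumptions are in force from here on. They follow from the hypotheses of Theorem~\ref{thm:old}, as is seen by taking $y=0$ in the definition of distant dissipativity. Assumption~\ref{ass:Q} is needed only for the lower bounds. It ensures that every probability measure on $\R^d$ is a push-forward of $Q$ \citep[by the isomorphism theorem;][Theorem 17.41]{kechris}.

\subsection{Quasi-Optimal Posterior Approximation}\label{sub:main}

Fix $q\ge2$, together with an exponent $\theta$ that satisfies
\begin{equation}\label{eq:theta}
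\theta=1\quad\text{if }q>d_*,\qquad\qquad 0<\theta<\frac{2q}{q+d_*}\quad\text{if }q\le d_* .
\end{equation}
The next two propositions compare $\D_J$ with Wasserstein distances. Their constants are uniform in $J$, and $\mu$ need not have a density.

\begin{proposition}[KSD controls Wasserstein]\label{prop:lower}
There is $C=C(P)$ such that, for all $J\ge0$ and $\mu\in\mathcal P_2$, with $\eta:=2^{-J}+\D_J(\mu)$,
\[
W_1(P,\mu)\le C\eta,\qquad W_2(P,\mu)^2\le C\eta\log(e+1/\eta).
\]
\end{proposition}

\begin{proposition}[Wasserstein controls KSD]\label{prop:upper}
There is $C=C(P,q,\theta)$ such that, for all $J\ge0$ and $\mu\in\mathcal P_2$,
\[
W_q(P,\mu)^\theta\le2^{-J}\quad\Longrightarrow\quad\D_J(\mu)\le C2^{-J}.
\]
\end{proposition}

In particular, if $q>d_*$ and $W_q(P,\mu)\le1$, then
\[
C^{-1}W_1(P,\mu)\le\cS(\mu)\le CW_q(P,\mu).
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
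There is $C=C(P,q,\theta)$ such that, for every class $\T$ with $\delta_q(\T)<1$, every $\epsilon\ge0$ and every $\epsilon$-minimiser $\hat T\in\T$ of $\cS$,
\[
W_1(P,\hat T_\#Q)\le C\big(\delta_q(\T)^\theta+\epsilon\big).
\]
Moreover, $W_2(P,\hat T_\#Q)^2\le C\eta\log(e+1/\eta)$, where $\eta:=\delta_q(\T)^\theta+\epsilon$.
\end{theorem}

Taking $q=2$ shows that, under the hypotheses of Theorem~\ref{thm:old}, $\epsilon_n$-minimisers of $\cS$ converge to $P$ in $W_2$. Their $W_1$ error is $O(\delta_2(\T_n)^\theta+\epsilon_n)$ for every $\theta<4/(d_*+2)$. Taking $q>d_*$ gives quasi-optimality.

The propositions also show that the search over $J$ can be truncated. Restricting \eqref{eq:S} to $J\le J_{\max}$ adds at most $C2^{-J_{\max}}$ to the $W_1$ bound. If the order of $\delta_q(\T)$ is known, a single $J$ with $2^{-J}$ slightly above $\delta_q(\T)^\theta$ is enough.

The exponent $\theta=1$ cannot be exceeded, as a class containing only a translate of an exact map shows. The other case of \eqref{eq:theta} is also sharp, apart from its endpoint.

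\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $1\le q\le d$. There is $c>0$ such that, for all sufficiently small $\delta>0$, there is a two-element class with $\delta_q(\T)\le\delta$ whose unique minimiser $\hat T$ of $\cS$ satisfies $W_1(P,\hat T_\#Q)\ge c\,\delta^{2q/(q+d)}$.
\end{theorem}

\subsection{Limits of a Fixed Kernel}\label{sub:fixed}

Call a class \emph{$\delta$-accurate} if it contains a map that is uniformly within $\delta$ of an exact map. In that case $\delta_q(\T)\le\delta$ for every $q$. Call a kernel $k$ \emph{admissible} if its derivatives of order at most one in each argument are continuous, $\int\A f\dd P=0$ for all $f\in\mathcal H_k^d$, and $\A f\not\equiv0$ for some such $f$. The IMQ, Gaussian and sufficiently smooth Mat\'ern kernels are admissible, with or without a linear term.

\begin{theorem}\label{thm:fixed}
The following hold with constants $C,c>0$ that depend only on $P$ and the kernel.
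\begin{enumerate}
\item[(i)] For all $\mu\in\mathcal P_2$ we have $\BL(P,\mu)\le C/\log(e+1/\D_{\mathrm{IMQ}}(\mu))$. Every $\epsilon$-minimiser $\hat T\in\T$ of $\D_{\mathrm{IMQ}}$ satisfies
\[
\BL(P,\hat T_\#Q)\le\frac{C}{\log\big(e+1/(\delta_2(\T)+\epsilon)\big)}.
\]
\item[(ii)] For all sufficiently small $\delta>0$, there is a $\delta$-accurate two-element class whose unique minimiser $\hat T$ of $\D_{\mathrm{IMQ}}$ satisfies $\BL(P,\hat T_\#Q)\ge c/\log(1/\delta)$.
\item[(iii)] Let $k$ be admissible. For all sufficiently small $\delta>0$, there is a $\delta$-accurate two-element class whose unique minimiser $\hat T$ of $\D_k$ satisfies $\BL(P,\hat T_\#Q)\ge c\,\delta^{2/d}$.
\end{enumerate}
\end{theorem}

Part (i) strengthens Theorem~\ref{thm:old} without changing its objective, and part (ii) shows that the rate is exact. For $d\ge3$ we have $2/d<4/(d+2)$. Part (iii) therefore shows that no fixed kernel can match Theorem~\ref{thm:main}, even in the case $q=2$.

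\subsection{Application to Neural Networks}\label{sub:relu}

Let $Q$ be absolutely continuous on a Euclidean space, with finite second moment. Let $\mathcal R_{l,n}$ be the class of ReLU networks from that space to $\R^d$ with at most $l$ hidden layers, of width at most $n$. \citet[Theorem 2.1 and the comment following it]{yang} proved the following: if $P$ has moments of all orders, $n\ge7d+1$ and $l\ge2$, then $\delta_q(\mathcal R_{l,n})\le C(P,q)(n^2l)^{-1/d}$ for every $q\ge1$. Applying Theorem~\ref{thm:main} with $q=d_*+1$ gives:

\begin{corollary}\label{cor:relu}
If $n\ge7d+1$, $l\ge2$ and $n^2l$ is sufficiently large, then every $\epsilon$-minimiser $\hat T\in\mathcal R_{l,n}$ of $\cS$ satisfies $W_1(P,\hat T_\#Q)\le C(P)\big((n^2l)^{-1/d}+\epsilon\big)$.
\end{corollary}

Any faster approximation rate in $W_q$, for instance one that exploits smoothness of $p$, transfers in the same way, with no change to the objective.

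\section{Discussion}\label{sec:discuss}

\citet{fisher} identified the choice of kernel parameters as a limitation of KSD measure transport. Our results show that, for $d\ge3$, every fixed choice loses accuracy in the worst case. They also show that selecting one integer through \eqref{eq:S} recovers the $W_q$ approximation rate of the class as a rate in $W_1$.

Three limitations remain. First, as in Theorem~\ref{thm:old}, the analysis concerns the population objective and takes the optimisation error as given. The variance of a Monte Carlo estimate of $\D_J^2$ can grow with $J$, and we have not assessed the method empirically. Second, the constants may depend badly on the dimension and on the separation between modes of $P$. Third, the two sides of Theorem~\ref{thm:main} involve different Wasserstein distances. Theorem~\ref{thm:sharp} shows that this is unavoidable for $\cS$ when $d\ge2$, but we have not settled the endpoint $q=d_*$.

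\appendix
\section*{Supplement}

Appendix~\ref{app:pre} collects three lemmas. Propositions~\ref{prop:lower} and~\ref{prop:upper} are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:fixed} are proved in Appendices~\ref{app:main}, \ref{app:sharp} and~\ref{app:fixed}.

\section{Proof of Theoretical Results}\label{sec:proofs}

The constants $C,c>0$ may change from line to line. They may depend on $P$, on the fixed exponents and, in Appendix~\ref{app:fixed}, on the fixed kernel. They never depend on $J$, $\mu$ or a test function. We write $\ell:=2^{-J}$, $w:=w_J$ and $\kappa:=\kappa_J$, and let $g_\ell$ be the density of $\mathcal N(0,\ell^2I)$.

\subsection{Preliminary Results}\label{app:pre}

Assumption~\ref{ass:P} gives $|s(x)|\le C\br x$ and, by integration along rays, $p(x)\le Ce^{-a|x|^2/4}$. Hence $\int\A f\dd P=0$ whenever $f$ is locally Lipschitz and $f,\nabla f$ have polynomial growth. The field $v(x):=\nabla\br x=x/\br x$ satisfies $\A v\le d+a+b-a\br x$. So there is a closed ball $B_0$ for which
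\begin{equation}\label{eq:lyap}
\A v\le-\tfrac a2\br x+C1_{B_0}.
\end{equation}

Let $W^{1,r}(P)$ be the space of weakly differentiable $\varphi$ with $\varphi,|\nabla\varphi|\in L^r(P)$. Truncation and mollification show that $C_c^\infty$ is dense in it. The first lemma is the Lyapunov argument of \citet{bbcg}.

\begin{lemma}[Cheeger and Poincar\'e inequalities]\label{lem:poincare}
For $r\in\{1,2\}$ and $\varphi\in W^{1,r}(P)$, we have $\|\varphi-\int\varphi\dd P\|_{L^r(P)}\le C\|\nabla\varphi\|_{L^r(P)}$.
\end{lemma}

\begin{proof}
It suffices to treat $\varphi\in C_c^\infty$. Let $\varphi_0$ be its Lebesgue average on $B_0$. Multiply \eqref{eq:lyap} by $|\varphi-\varphi_0|^r$ and integrate by parts, using $|v|\le1$, to obtain
\[
\frac a2\int|\varphi-\varphi_0|^r\dd P\le C\int_{B_0}|\varphi-\varphi_0|^r\dd P+r\int|\varphi-\varphi_0|^{r-1}|\nabla\varphi|\dd P .
\]
The first term on the right is at most $C\int|\nabla\varphi|^r\dd P$, by the Poincar\'e inequality on $B_0$, where $p$ is bounded above and away from zero. For $r=2$, apply Young's inequality to the second term. Replacing $\varphi_0$ by $\int\varphi\dd P$ costs at most a factor of two in the norm.
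\end{proof}

\begin{lemma}[Stein equation]\label{lem:stein}
Let $h$ be $1$-Lipschitz with $\int h\dd P=0$. There is a $C^1$ field $f$ with $\A f=h$ such that, for all $x$,
\[
|f(x)|\le C\br x^2,\qquad\|f\|_{H^2(B(x,1))}\le C\br x^4 .
\]
\end{lemma}

\begin{proof}
Note that $|h|\le C\br x$. By Lemma~\ref{lem:poincare} and the Lax--Milgram theorem, there is $u$ with $\|u\|_{W^{1,2}(P)}\le C$ and
\[
\int\nabla u\cdot\nabla\varphi\dd P=-\int h\varphi\dd P\qquad\text{for all }\varphi\in W^{1,2}(P).
\]
Thus $\Delta u+s\cdot\nabla u=h$ weakly. Since $s$ and $h$ are Lipschitz, interior regularity \citep[Chapters 6 and 8]{gt} gives $u\in C^2\cap H^3_{\mathrm{loc}}$ and $\sup_{B_0}|u|\le C$. Set $f:=\nabla u$.

Choose $K\le C$ such that $K>\sup_{B_0}|u|$ and $Ka\br x/2\ge|h|$. For either sign, $z:=\pm u-K\br x$ is negative on $B_0$, and by \eqref{eq:lyap} it satisfies $\A\nabla z\ge0$ outside $B_0$. Testing with the positive part $z_+\in W^{1,2}(P)$ gives
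\[
\int|\nabla z_+|^2\dd P=-\int z_+\,\A\nabla z\dd P\le0 .
\]
So $z_+$ is constant, and hence zero. This proves $|u|\le C\br x$.

Now fix $x$ and let $\rho:=1/\br x$. On the unit ball, $\tilde u(y):=u(x+\rho y)$ solves
\[
\Delta\tilde u+\rho s(x+\rho y)\cdot\nabla\tilde u=\rho^2h(x+\rho y),
\]
and the drift is bounded uniformly in $x$. The interior $W^{2,d+1}$ estimate \citep[Theorem 9.11]{gt} and the Sobolev embedding give $|\nabla\tilde u(0)|\le C\br x$. That is, $|f(x)|\le C\br x^2$.

Finally, write the equation as $\Delta u=h-s\cdot f$, whose right side is bounded by $C\br x^3$. The interior $H^2$ estimate for the Laplacian gives $\|u\|_{H^2(B(x,2))}\le C\br x^3$. It follows that $\|\Delta u\|_{H^1(B(x,2))}\le C\br x^4$, and the interior $H^3$ estimate gives $\|u\|_{H^3(B(x,1))}\le C\br x^4$.
\end{proof}

We turn to the kernel. By the standard rules for sums and rescalings of kernels, any $f$ with $\|f\|_{k_J}\le1$ can be written as $f(x)=Mx+w(x)G(x)$, where the matrix $M$ has Frobenius norm at most $1$ and $\|G\|_\kappa\le1$. Conversely, $\|wG\|_{k_J}\le\|G\|_\kappa$, and the identity field $\iota(x):=x$ has $\|\iota\|_{k_J}\le\sqrt d$. The weight satisfies
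\begin{equation}\label{eq:w}
1\le w(x)\le\min(\br x,J+1)^m,\qquad|\nabla\log w|+|\nabla^2\log w|\le C .
\end{equation}
Thus $\tilde s:=s+\nabla\log w$ is $C$-Lipschitz with $|\tilde s|\le C\br x$, and
\begin{equation}\label{eq:tilt}
\A(wG)=w\,(\nabla\cdot G+\tilde s\cdot G).
\end{equation}

\begin{lemma}[Native space of $\kappa_J$]\label{lem:kernel}
The following hold.
\begin{enumerate}
\item[(a)] If $G\in H^2(\R^d;\R^d)$, then $\|g_\ell*G\|_\kappa\le C\|G\|_{H^2}$.
\item[(b)] If $\|G\|_\kappa\le1$, then $|G|+|\nabla G|\le C(J+1)^{1/2}\ell^{1-d_*/2}$ everywhere.
\item[(c)] Let $\|G\|_\kappa\le1$, let $I$ range over a grid of cubes of side $\ell$ that tiles $\R^d$, and set $U_I:=\sup_I(|G|+|\nabla G|+|\nabla^2G|)$. Then $\ell^d\sum_IU_I^2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to a constant depending on $d$, we have $\|G\|_\kappa^2=\int|\hat G|^2/\Lambda$ \citep[Theorem 10.12]{wendland}, where
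\[
\Lambda(\omega):=\sum_{j=0}^J16^{-j}\exp\big(-4^{-j}|\omega|^2/2\big).
\]
We claim that
\begin{equation}\label{eq:spec}
c\br\omega^{-4}e^{-\ell^2|\omega|^2/2}\le\Lambda(\omega)\le C\br\omega^{-4}e^{-\ell^2|\omega|^2/4}.
\end{equation}
For the lower bound, keep the term with the smallest $j$ for which $2^j\ge|\omega|$, or the term $j=J$ if there is none. For the upper bound, use $4^{-j}\ge\ell^2$ to extract the factor $e^{-\ell^2|\omega|^2/4}$. In the remaining sum, bound the $j$th term by $16^{-j}$ when $2^j\ge\br\omega$, and by $C4^j\br\omega^{-6}$ otherwise.

Part (a) follows from the lower bound in \eqref{eq:spec}, since $|\hat g_\ell|^2=e^{-\ell^2|\omega|^2}$. For (b), the reproducing property gives
\[
|G|^2+|\nabla G|^2\le\kappa(0)-\Delta\kappa(0)\le C\sum_{j=0}^J2^{(d-2)j}\le C(J+1)\ell^{2-d_*}.
\]
For (c), the Sobolev embedding of $H^d$ in $L^\infty$, rescaled to the cube $I$, gives $\ell^dU_I^2\le C\sum_{|\alpha|\le d}\ell^{2|\alpha|}\|\partial^\alpha G\|_{H^2(I)}^2$. The sum over $I$ is at most $C\int\br{\ell\omega}^{2d}\br\omega^4|\hat G|^2$, which is at most $C$ by the upper bound in \eqref{eq:spec}.
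\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

As in \citet{gm}, we smooth a solution of the Stein equation so that it lies in the Stein set. Here the smoothed field has a norm that is bounded uniformly in $\ell$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Since $\A\iota=d+x\cdot s\le d+b-a|x|^2$, we have $\int\br x^2\dd\mu\le C(1+\eta)$. If $\eta>1$, this gives $W_1^2\le W_2^2\le C\eta$ and both claims follow. So assume that $\eta\le1$, in which case $\int\br x^2\dd\mu\le C$. Set
\[
\nu:=g_\ell*\mu,\qquad R:=1+\log(1/\eta),\qquad\chi(x):=\big(1+e^{\br x-R}\big)^{-1},\qquad\psi:=1-\chi .
\]
Then $1\le R\le J+1$, because $\ell\le\eta\le1$. We also have $|\nabla\chi|\le\chi\psi$ and $|\nabla^2\chi|\le C\chi$.

\emph{Step 1: Smoothing.} Let $F$ be a $C^1$ field with $|F|+|\A F|\le C\br x^2$ and $\|F\|_{H^2(B(x,1))}\le C\br x^4$ for all $x$. We show that
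\begin{equation}\label{eq:transfer}
\Big|\int\A(\chi F)\dd\nu\Big|\le C\eta .
\end{equation}
The function $\chi(x)\br{x/(J+1)}^m$ is bounded by $C$. This is clear for $|x|\le2(J+1)$, and elsewhere $\chi(x)\le e^{-|x|/2}$. Hence $\chi/w$ and its first two derivatives are bounded by $C\br x^{-m}$. Therefore $G:=\chi F/w$ satisfies
\[
\|G\|_{H^2}^2\le C\int\br x^{8-2m}\dd x=C\int\br x^{-2d}\dd x\le C .
\]
By Lemma~\ref{lem:kernel}(a), the field $F_\ell:=w\,(g_\ell*G)$ has $\|F_\ell\|_{k_J}\le C$, and so $|\int\A F_\ell\dd\mu|\le C\D_J(\mu)$. By \eqref{eq:tilt},
\[
\A F_\ell(x)=\int g_\ell(x-y)\frac{w(x)}{w(y)}\Big[\A(\chi F)(y)+\big(\tilde s(x)-\tilde s(y)\big)\cdot(\chi F)(y)\Big]\dd y .
\]
From \eqref{eq:w} we have $|w(x)/w(y)-1|\le C|x-y|e^{C|x-y|}$. In addition,
\[
|\A(\chi F)(y)|+|(\chi F)(y)|\le C\br y^2\le C\br x^2\br{x-y}^2 .
\]
It follows that $|\A F_\ell(x)-g_\ell*\A(\chi F)(x)|\le C\ell\br x^2$. Integrating against $\mu$ proves \eqref{eq:transfer}.

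\emph{Step 2: Tails.} We have $|\int\A\iota\dd\mu|\le\sqrt d\,\eta$ and $|\A\iota(x+z)-\A\iota(x)|\le C(\br x+|z|)|z|$. Hence $|\int\A\iota\dd\nu|\le C\eta$. Subtracting \eqref{eq:transfer} with $F=\iota$ gives $|\int\A(\psi\iota)\dd\nu|\le C\eta$. On the other hand,
\[
\A(\psi\iota)\le\psi\,\big(d+b+|x|-a|x|^2\big)\le-\tfrac a2\psi\br x^2+Ce^{-R},
\]
because $\psi\le e^{\br x-R}\le Ce^{-R}$ on any fixed ball. Since $e^{-R}\le\eta$, we conclude that
\begin{equation}\label{eq:tail}
\int\psi\br x^2\dd\nu\le C\eta .
\end{equation}

\emph{Step 3: The bound on $W_1$.} Let $h$ and $f$ be as in Lemma~\ref{lem:stein}. Then
\[
|h-\A(\chi f)|=|\psi h-f\cdot\nabla\chi|\le C\psi\br x^2 .
\]
By \eqref{eq:tail}, and \eqref{eq:transfer} with $F=f$, we obtain $|\int h\dd\nu|\le C\eta$. Kantorovich duality gives $W_1(P,\nu)\le C\eta$. As $W_1(\mu,\nu)\le W_2(\mu,\nu)\le\sqrt d\,\ell$, the first claim follows.

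\emph{Step 4: The bound on $W_2$.} Let $X\sim\nu$ and $Y\sim P$ be optimally coupled for $W_1$. Then
\[
|X-Y|^2\le2R|X-Y|+4|X|^21_{\{|X|>R\}}+4|Y|^21_{\{|Y|>R\}} .
\]
The second term has expectation at most $C\eta$ by \eqref{eq:tail}, since $\psi\ge1/2$ where $|x|>R$. The third has expectation at most $Ce^{-R}\le C\eta$. Thus $W_2(P,\nu)^2\le CR\eta$, and the triangle inequality gives the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The test functions for $\D_J$ are not Lipschitz uniformly in $J$. We instead control their oscillation in mean square under $P$, separately for each dyadic range of transport distances.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Set $t:=2q/\theta-q$. By \eqref{eq:theta} we have $t\ge q$ and $t>d_*$. Let $X\sim\mu$ and $Y\sim P$ be optimally coupled for $W_q$, and let $Z:=|X-Y|$. The hypothesis reads $\E Z^q\le\ell^{(q+t)/2}$, and it implies $\E Z^2\le\ell^2$. For the event $E:=\{Z>\sqrt\ell\}$ it also implies
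\begin{equation}\label{eq:markov}
\mathbb P(E)\le\ell^{t/2},\qquad\E[Z1_E]\le\ell^{(t+1)/2},\qquad\E[Z^t1_{E^c}]\le\ell^t .
\end{equation}

Let $\|f\|_{k_J}\le1$ and write $f=M\iota+wG$ as in Appendix~\ref{app:pre}. Then $\int\A f\dd\mu=\E[\A f(X)-\A f(Y)]$. The linear part contributes at most $C\E[(\br Y+Z)Z]\le C\ell$. It remains to show that $\varphi:=\A(wG)$ satisfies $\E|\varphi(X)-\varphi(Y)|\le C\ell$.

\emph{Step 1: Long distances.} By \eqref{eq:w}, \eqref{eq:tilt} and Lemma~\ref{lem:kernel}(b),
\[
|\varphi(x)|\le C(J+1)^{m+1/2}\ell^{1-d_*/2}\br x .
\]
Since $Y$ has moments of all orders and $(t+d_*)/(2t)<1$, H\"older's inequality gives
\[
\E[\br Y1_E]\le C\,\mathbb P(E)^{(t+d_*)/(2t)}\le C\ell^{(t+d_*)/4}.
\]
By \eqref{eq:markov}, the same bound holds for $\E[Z1_E]$. Using $\br X\le\br Y+Z$ and $t>d_*$, we find
\[
\E\big[|\varphi(X)-\varphi(Y)|1_E\big]\le C(J+1)^{m+1/2}\ell^{1+(t-d_*)/4}\le C\ell .
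\]

\emph{Step 2: Short distances.} For $0\le i\le J$ let $r_i:=2^i\ell\le1$. The event $E^c$ is the union of $E_0:=\{Z\le\ell\}$ and $E_i:=E^c\cap\{r_{i-1}<Z\le r_i\}$ for $1\le i\le J$. By \eqref{eq:markov}, $\mathbb P(E_i)\le C2^{-it}$. Define
\[
\Omega_i(y):=\sup_{|x-y|\le r_i}|\varphi(x)-\varphi(y)| .
\]
By \eqref{eq:w} and \eqref{eq:tilt}, the function $\varphi$ is locally Lipschitz, with $|\nabla\varphi(x)|\le C\br x^{m+1}U_I$ for almost every $x\in I$. Here $I$ and $U_I$ are as in Lemma~\ref{lem:kernel}(c). Morrey's inequality, which applies because $t>d$, gives
\begin{align*}
\Omega_i(y)&\le Cr_i^{1-d/t}\|\nabla\varphi\|_{L^t(B(y,r_i))}\\
&\le C\br y^{m+1}r_i^{1-d/t}\ell^{d/t}\Big(\sum_{I\cap B(y,r_i)\ne\emptyset}U_I^2\Big)^{1/2},
\end{align*}
where the second line uses $t\ge2$. The function $\br y^{2m+2}p(y)$ is bounded. For each $I$, the set of $y$ for which $B(y,r_i)$ meets $I$ has volume at most $Cr_i^d$. Lemma~\ref{lem:kernel}(c) therefore gives
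\[
\E\,\Omega_i(Y)^2\le Cr_i^{2+d}\,2^{-2id/t}\sum_IU_I^2\le C\ell^2\,2^{i(2+d-2d/t)} .
\]
By the Cauchy--Schwarz inequality,
\[
\E\big[|\varphi(X)-\varphi(Y)|1_{E^c}\big]\le\sum_{i=0}^J\big(\mathbb P(E_i)\,\E\,\Omega_i(Y)^2\big)^{1/2}\le C\ell\sum_{i=0}^\infty2^{-i(t-d)(t-2)/(2t)} .
\]
The series converges because $t>\max(d,2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\delta\in(\delta_q(\T),1]$. Choose $T\in\T$ with $W_q(P,T_\#Q)\le\delta$, and choose $J\ge0$ with $2^{-J-1}<\delta^\theta\le2^{-J}$. Proposition~\ref{prop:upper} gives $\cS(T_\#Q)\le C\delta^\theta$. Letting $\delta\downarrow\delta_q(\T)$, we obtain
\[
\cS(\hat T_\#Q)\le C\delta_q(\T)^\theta+\epsilon .
\]
Now apply Proposition~\ref{prop:lower} to $\hat T_\#Q$ and take the infimum over $J$. For the second claim, note that $\eta\mapsto\eta\log(e+1/\eta)$, extended by zero at the origin, is continuous and increasing.
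\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
For small $r>0$, let $B:=B(0,r)$ and obtain $\mu_r$ from $P$ by moving all the mass in $B$ to the origin. Then $W_q(P,\mu_r)\le Cr^{1+d/q}$.

We claim that $\cS(\mu_r)\ge c_1r^2$ for some $c_1>0$. Terms of \eqref{eq:S} with $\ell\ge r^2$ satisfy this bound trivially. If $\ell<r^2$, take
\[
f(x):=w(x)\,\ell^{1-d/2}x_1e^{-|x|^2/(2\ell^2)}e_1,
\]
where $e_1$ is the first coordinate vector. The factor following $w$ is a normalised derivative of the $j=J$ summand of $\kappa$, so $\|f\|_{k_J}\le1$. Also $\A f(0)=\ell^{1-d/2}$. Using $\int\A f\dd P=0$ and the divergence theorem on $B$,
\[
\int\A f\dd\mu_r=P(B)\,\ell^{1-d/2}-\int_B\A f\dd P\ge r^d\ell^{1-d/2}\big(c-Ce^{-r^2/(2\ell^2)}\big).
\]
Since $\ell<r^2$ and $d\ge2$, the right side is at least $cr^2$ for small $r$. This proves the claim.

Next, let $\mu'$ be the translate of $P$ by $\tau e_1$, so that all its Wasserstein distances from $P$ equal $\tau$. Proposition~\ref{prop:upper}, applied with moment order $d+1$ and $\theta=1$, gives $\cS(\mu')\le C\tau$. Take $\tau=c_2r^2$, with $c_2$ small enough that $\cS(\mu')<c_1r^2$.

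Let $\T$ consist of two maps that push $Q$ to $\mu_r$ and to $\mu'$. The second is the unique minimiser of $\cS$, and its $W_1$ error is $c_2r^2$, whereas $\delta_q(\T)\le Cr^{1+d/q}$. Choosing $r$ so that $Cr^{1+d/q}=\delta$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}[Proof of part (i)]
Write $D:=\D_{\mathrm{IMQ}}(\mu)$. As $\BL\le2$, we may assume that $D$ is small. The IMQ kernel equals $\int_0^\infty e^{-\tau|x-y|^2}\pi(\tau)\dd\tau$, where $\pi(\tau)\propto\tau^{-\beta-1}e^{-c_0^2\ell_0^2\tau}$. Let $D_\tau$ be the KSD of $\mu$ for the kernel $e^{-\tau|x-y|^2}$. By \eqref{eq:closed} and Fubini's theorem,
\begin{equation}\label{eq:mix}
D^2=\int_0^\infty D_\tau^2\,\pi(\tau)\dd\tau .
\end{equation}

\emph{Step 1: A moment bound.} Following \citet{gm}, we use a coercive Stein function. Fix $\sigma\in((1-\beta)/2,1)$ and let
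\[
f_0(x):=x\,\phi(x),\qquad\phi(x):=\int_0^1\tau^{\sigma-1}e^{-\tau|x|^2}\dd\tau .
\]
The field $xe^{-\tau|x|^2}$ has squared norm $d/(2\tau)$ for the kernel $e^{-\tau|x-y|^2}$. By \eqref{eq:mix} and the Cauchy--Schwarz inequality,
\[
\Big|\int\A f_0\dd\mu\Big|\le C\int_0^1\tau^{\sigma-3/2}D_\tau\dd\tau\le CD\Big(\int_0^1\tau^{2\sigma+\beta-2}\dd\tau\Big)^{1/2}\le C .
\]
Now $x\cdot\nabla\phi\le0$ and $c\br x^{-2\sigma}\le\phi\le C$. Hence $\A f_0\le C-c\br x^\gamma$, where $\gamma:=2-2\sigma\in(0,1)$. It follows that $\int\br x^\gamma\dd\mu\le C$.

\emph{Step 2: Band-limited fields.} Let $\lambda\ge1$, and let $f\in L^2$ have Fourier transform supported in $B(0,\lambda)$. By \eqref{eq:mix}, some $\tau\in[\lambda,2\lambda]$ satisfies $D_\tau\le e^{C\lambda}D$. The squared norm of $f$ for the corresponding Gaussian kernel is
\[
C\tau^{d/2}\int|\hat f|^2e^{|\omega|^2/(4\tau)}\dd\omega\le e^{C\lambda}\|f\|_{L^2}^2 .
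\]
Therefore $|\int\A f\dd\mu|\le e^{C\lambda}D\|f\|_{L^2}$.

\emph{Step 3: Cheeger's inequality.} Fix an even Schwartz probability density $\rho$ whose Fourier transform is supported in the unit ball. Set $\rho_\lambda:=\lambda^d\rho(\lambda\,\cdot)$ and $R:=\lambda^{1/\gamma}\ge\lambda$, and let $\nu$ be the smooth density $\rho_\lambda*\mu$. For any measurable field $F$ with $|F|\le1$ that is supported in $B(0,2R)$,
\[
\int\A(\rho_\lambda*F)\dd\mu=\int F\cdot(s\nu-\nabla\nu)\dd y+\iint F(y)\cdot(s(x)-s(y))\,\rho_\lambda(x-y)\dd y\dd\mu(x).
\]
The last term is at most $C/\lambda$ in absolute value, and $\|\rho_\lambda*F\|_{L^2}\le CR^{d/2}$. Applying Step 2 and taking the supremum over $F$ gives
\[
\int_{B(0,2R)}|\nabla\nu-s\nu|\dd y\le C/\lambda+e^{C\lambda}D .
\]
Let $\zeta$ be a smooth cut-off with values in $[0,1]$, equal to $1$ on $B(0,R)$, supported in $B(0,2R)$, and with $|\nabla\zeta|\le C/R$. Apply Lemma~\ref{lem:poincare} with $r=1$ to $\varphi:=\zeta\nu/p$, for which $p\nabla\varphi=\zeta(\nabla\nu-s\nu)+\nu\nabla\zeta$. With $M_0:=\int\zeta\nu$, this gives
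\[
\|\zeta\nu-M_0p\|_{L^1}\le C/\lambda+e^{C\lambda}D .
\]
By Step 1 we have $1-M_0\le CR^{-\gamma}=C/\lambda$. Also $\BL(\mu,\nu)\le C/\lambda$. Hence, for some constant $C_1$ and all $\lambda\ge1$,
\[
\BL(P,\mu)\le C/\lambda+e^{C_1\lambda}D .
\]
Choosing $\lambda=\log(1/D)/(2C_1)$, or letting $\lambda\to\infty$ if $D=0$, proves the first claim.

For the second claim, fields in the IMQ unit ball are uniformly bounded together with their first two derivatives. They therefore satisfy $|\A f(x)-\A f(y)|\le C\br y|x-y|$, so that $\D_{\mathrm{IMQ}}(\mu)\le CW_2(P,\mu)$. Thus $\D_{\mathrm{IMQ}}(\hat T_\#Q)\le C\delta_2(\T)+\epsilon$, and the first claim applies.
\end{proof}

\begin{proof}[Proof of parts (ii) and (iii)]
Let $k$ be admissible. We construct an accurate map whose KSD is at least of order $\delta$, and an inaccurate map whose KSD is smaller.

\emph{Step 1: The accurate map.} Choose $f$ with $\|f\|_k\le1$ and $\A f\not\equiv0$. The function $\A f$ is continuous and has mean zero under $P$, so it is not constant. There is therefore a field $V\in C_c^\infty$ with $|V|\le1$ and $\int\A f\;\nabla\cdot(pV)\dd x\ne0$.

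Let $T^*$ be exact and put $T':=T^*+\delta V\circ T^*$, which is uniformly within $\delta$ of $T^*$. For small $\delta$, the density of $T'_\#Q$ equals $p$ outside a fixed compact set, and equals $p-\delta\,\nabla\cdot(pV)+o(\delta)$ uniformly on that set. Consequently $\D_k(T'_\#Q)\ge c_3\delta$ for some $c_3>0$.

\emph{Step 2: Atomic competitors.} Fix a closed cube $I$ centred at the origin, of side at most $1$. Suppose that $\mu$ agrees with $P$ outside $I$, and consists of at most $N$ atoms inside $I$. Let $h$ be the distance to the union of these atoms and $I^c$. Then $h$ is $1$-Lipschitz, $0\le h\le1$ and $\int h\dd\mu=0$. A volume count shows that $h\ge cN^{-1/d}$ on at least half of $I$. Hence
\begin{equation}\label{eq:atoms}
\BL(P,\mu)\ge cN^{-1/d}.
\end{equation}
It remains to find such a $\mu$ with $\D_k(\mu)<c_3\delta$ and $N$ small. The required class then consists of $T'$ and a map $\hat T$ with $\hat T_\#Q=\mu$.

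\emph{Step 3: General kernels.} Place mass $P(I)/N$ at each of $N$ independent samples from $P(\,\cdot\mid I)$. Let $\xi(x)\in\mathcal H_k^d$ represent the functional $f\mapsto\A f(x)$. Its squared norm $u_p(x,x)$ is bounded on $I$, and $\D_k(\mu)=\|\int_I\xi\dd(\mu-P)\|_k$. Thus $\E\,\D_k(\mu)^2\le C/N$. Some realisation with $N\le C\delta^{-2}$ therefore has $\D_k(\mu)<c_3\delta$, and \eqref{eq:atoms} proves part (iii).

\emph{Step 4: The IMQ kernel.} Write the kernel as $\Phi(x-y)$, where $\Phi$ is analytic near zero. The reproducing property and Cauchy's estimates show that every $f$ in the unit ball satisfies
\[
\sup_x|\partial^\alpha f(x)|\le|\partial^{2\alpha}\Phi(0)|^{1/2}\le C^{|\alpha|+1}\alpha!
\]
for all multi-indices $\alpha$. Take $I$ sufficiently small, depending only on the kernel. Then the Taylor polynomial $f_n$ of $f$ at zero, of degree $n\ge1$, satisfies $\sup_I|\A(f-f_n)|\le C2^{-n}$.

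The constants and the functions $\A g$, for polynomial fields $g$ of degree at most $n$, span a space of continuous functions on $I$ of dimension at most $Cn^d$. By Carath\'eodory's theorem, there is a positive measure on $I$ with $N\le Cn^d$ atoms that has the same integrals as $P|_I$ on this space. The resulting $\mu$ is a probability measure, and
\[
\Big|\int\A f\dd\mu\Big|=\Big|\int_I\A(f-f_n)\dd(\mu-P)\Big|\le C2^{-n}.
\]
Taking $n=\lceil\log_2(1/\delta)+C\rceil$ gives $\D_{\mathrm{IMQ}}(\mu)<c_3\delta$. Since $N^{-1/d}\ge c/n$, the bound \eqref{eq:atoms} proves part (ii).
\end{proof}

\end{document}
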